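\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{nonosc}{Non-oscillation theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\bar{x}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Inertia and the law of the limit point\\ in heavy ball dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ be lower bounded, $C^{2,1}_{\mathrm{loc}}$, and locally definable in a polynomially bounded o-minimal structure, for instance lower bounded and real analytic. We compare the heavy ball system
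\begin{equation}\label{eq:Pe}\tag{$P_\epsilon$}
\epsilon\ddot x_\epsilon+\gamma\dot x_\epsilon+\nabla f(x_\epsilon)=0,\qquad x_\epsilon(0)=x_0,\quad \dot x_\epsilon(0)=\dot x_0,
\end{equation}
with the gradient system obtained for $\epsilon=0$. If $x_0$ is drawn from a density and the gradient trajectory is almost surely bounded, then the law of the limit point converges in total variation as $\epsilon\searrow0$, and the trajectories converge uniformly on $[0,\infty)$ in probability. For every fixed mass $\epsilon$, a Borel set of critical points whose gradient basin has positive measure also has a heavy ball basin of positive measure in phase space. The converse holds if $4\epsilon\nabla^2f\prec\gamma^2I$ on the set. The critical points may be degenerate and nonisolated. Convergence in total variation extends to the momentum method as its step size vanishes, and it can fail if the Hessian is only H\"older continuous. The proofs rely on the non-oscillation theorem of Do, Jentzen, and Kuckuck.
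\end{abstract}

\section{Introduction}\label{sec:intro}

We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of a set $A$. A function is $C^{2,1}_{\mathrm{loc}}$ if its Hessian is locally Lipschitz continuous, and locally definable if its restriction to each closed ball is definable. We fix the friction $\gamma>0$ and make the following assumption.
\begin{itemize}
\item[(A)] $f:\R^n\to\R$ is lower bounded, $C^{2,1}_{\mathrm{loc}}$, and locally definable in a polynomially bounded o-minimal structure on the real field.
\end{itemize}
Real analytic functions and semi-algebraic functions meet the last requirement \cite{DM}. Under (A), solutions to \eqref{eq:Pe} and to
\begin{equation}\label{eq:P0}\tag{$P_0$}
\gamma\dot x+\nabla f(x)=0,\qquad x(0)=x_0,
\end{equation}
exist for all $t\ge0$, and the bounded ones converge \cite{Kurdyka,BBJ}. We write $x_\epsilon(\infty)\in E$ to mean that $\lim_{t\to\infty}x_\epsilon(t)$ exists and lies in $E$.

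Attouch, Goudou, and Redont \cite[Theorem 5.1]{AGR} prove that $x_\epsilon\to x$ on bounded time intervals as $\epsilon\searrow0$. Hoppensteadt \cite{Hop} treats the infinite interval under a stability hypothesis. Josz and Li \cite{JL} prove that a small mass preserves boundedness when all gradient trajectories are bounded. They also exhibit initial conditions for which $x_\epsilon(\infty)$ stays away from $x(\infty)$.\footnote{Corollary 1 in the arXiv version of \cite{JL} asserts uniform convergence on $[t_0,\infty)$ to some gradient trajectory, for all initial conditions. Convergence on bounded intervals forces that trajectory to be $x$, so the assertion conflicts with their example. We do not use it.} This leaves open whether inertia affects the choice of critical point from a typical initialization. Our first result says that, as the mass vanishes, no test applied to the limit point can tell the two systems apart.

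\begin{theorem}\label{thm:tv}
Assume \textup{(A)} and fix $\dot x_0\in\R^n$. Let $x_0$ be a random vector with a density, and suppose that the solution to \eqref{eq:P0} is almost surely bounded. Then
\begin{equation}\label{eq:tv}
\lim_{\epsilon\searrow0}\ \sup_{E\subset\R^n\ \mathrm{Borel}}\big|\Prob(x_\epsilon(\infty)\in E)-\Prob(x(\infty)\in E)\big|=0 .
\end{equation}
Moreover, $\sup_{t\ge0}\|x_\epsilon(t)-x(t)\|\to0$ in probability.
\end{theorem}

By conditioning, the same holds if $(x_0,\dot x_0)$ has a joint density. Statement \eqref{eq:tv} cannot be deduced from closeness of trajectories. The law of $x(\infty)$ may charge pieces of the critical set of several dimensions, and \eqref{eq:tv} requires the ball to land exactly on those pieces. Section \ref{sec:examples} shows that a small change of metric need not have this property, even for a polynomial.

Our second result concerns a fixed mass. The basins of a set $E\subset\R^n$ are
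\[
W_0(E):=\{x_0\in\R^n:x(\infty)\in E\},\qquad W_\epsilon(E):=\{(x_0,\dot x_0)\in\R^{2n}:x_\epsilon(\infty)\in E\}.
\]

\begin{theorem}\label{thm:null}
Assume \textup{(A)}. Let $\epsilon>0$ and let $E$ be a Borel set of critical points of $f$.
\begin{enumerate}
\item[\textup{(i)}] If $|W_0(E)|>0$, then $|W_\epsilon(E)|>0$.
\item[\textup{(ii)}] If $|W_\epsilon(E)|>0$ and $4\epsilon\nabla^2f\prec\gamma^2I$ at each point of $E$, then $|W_0(E)|>0$.
\end{enumerate}
\end{theorem}

By (i), no mass removes a trap of the gradient flow, however degenerate the trap is. Suppose further that $(x_0,\dot x_0)$ has a positive density and that $4\epsilon\nabla^2f\prec\gamma^2I$ on the critical set. Then the laws of $x_\epsilon(\infty)$ and $x(\infty)$ have the same null sets in $\R^n$. Momentum is known to influence which minimizer is selected \cite{PPF}. In this regime, it can only reweight the law of the gradient limit.

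Invariant manifold theory describes the dynamics near nondegenerate manifolds of minimizers \cite{Fenichel} and shows that strict saddles are avoided \cite{LSJR,OW}. Other comparisons between optimization algorithms and their flows use a finite horizon \cite{KS}, convexity or hyperbolicity \cite{OL}, or bounds on the negative curvature around the trajectory \cite{EC}. To our knowledge, neither theorem above was known for general analytic or polynomial functions.

The main outside ingredient is the recent non-oscillation theorem of Do, Jentzen, and Kuckuck \cite{DJK}; see Ding \cite{Ding} for the analytic case. It applies to the overdamped heavy ball through a transformation that goes back to Brayton and Moser \cite{BM}. It lets us use the method of Levinson's asymptotic integration theorem \cite[Chapter 3]{CL} in a tube of radius $t^{-p}$ around a trajectory. We then compute the volume of the initial conditions that stay in the tube, in the spirit of the volume lemma of Bowen and Ruelle \cite{BR}. The key observation is that adding mass never makes this volume decay faster.

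Our hypotheses are stronger than those of \cite{JL}, which allow $C^{1,1}_{\mathrm{loc}}$ functions in any o-minimal structure. The extra smoothness is needed for \eqref{eq:tv}. We do not know whether polynomial boundedness, or the Hessian condition in (ii), can be removed.

Two examples are worked out in Section \ref{sec:examples}, and four lemmas are proved in Section \ref{sec:lemmas}. Theorems \ref{thm:tv} and \ref{thm:null} are proved in Sections \ref{sec:tv} and \ref{sec:null}. Section \ref{sec:application} treats the momentum method. Rescaling time replaces $(\epsilon,\gamma)$ by $(\epsilon/\gamma^2,1)$, so from now on $\gamma=1$.

\section{Examples}\label{sec:examples}

\paragraph{A fragile atom.}
The critical points of $f(x,y)=y^6+3x^4y^2$ form the line $y=0$, and all of them are global minimizers. For $c\in(0,1]$, consider
\[
\dot x=-12c\,x^3y^2,\qquad \dot y=-6y(x^4+y^4).
\]
This is the gradient system of $f$ for a constant metric, which is Euclidean when $c=1$. Both $|x|$ and $|y|$ are nonincreasing, and $y\to0$. If $x_0y_0\neq0$, then $s:=y^2/x^2$ satisfies $\dot s=-12x^4s(s^2-2cs+1)$, while $\dot x=-12c\,x^5s$. Therefore
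\[
x(\infty)=x_0\exp\left(-\int_0^{y_0^2/x_0^2}\frac{c\,ds}{s^2-2cs+1}\right).
\]
The integral diverges exactly when $c=1$ and $|y_0|\ge|x_0|$. The formula remains valid in that case, because the cone $|y|\ge|x|$ is then invariant.

Let $(x_0,y_0)$ be a standard Gaussian vector. The limit is the origin with probability $1/2$ if $c=1$, and with probability $0$ if $c<1$. Yet the trajectories converge uniformly on $[0,\infty)$ as $c\nearrow1$, since their coordinates are monotone and their limits converge. Inertia behaves differently. By Theorem \ref{thm:tv}, the heavy ball converges to the origin with probability tending to $1/2$. By Theorem \ref{thm:null}, the origin has a basin of positive measure for every mass.

\paragraph{A H\"older Hessian is not enough.}
Let $\alpha\in(0,1)$ be rational and let $m>1/(1-\alpha)$ be an integer. In polar coordinates $(r,\theta)$, with $z:=r-1$, set
\[
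f:=\frac{|z|^{3+\alpha}}{3+\alpha}-\frac{z|z|^{1+\alpha}}{2+\alpha}+\sin^{2m}\theta\qquad\text{for } r\ge1/2.
\]
For $r<1/2$, multiply this expression by a $C^3$ semi-algebraic cutoff vanishing near the origin. Then $f$ is coercive, semi-algebraic, and $C^{2,\alpha}_{\mathrm{loc}}$. Let $x^*$ be the point $z=\theta=0$. Draw $x_0$ uniformly from $\{-\delta<z<0,\ 0<\theta<\delta\}$ with $\delta$ small, and let $\dot x_0=0$. The gradient trajectory converges to $x^*$, since $\dot z=(1-z)|z|^{1+\alpha}$ and $r^2\dot\theta=-g(\theta)$, where $g:=(\sin^{2m})'$. We show that the heavy ball does not converge to $x^*$ if $16\epsilon\max g'<1$. The supremum in \eqref{eq:tv} then equals $1$.

The decrease of $f+\epsilon\|\dot x_\epsilon\|^2/2$ confines the ball to $1/2<r<3$ and $|\theta|<\pi/2$. With $M:=r^2\dot\theta$ and $Z:=z+\epsilon\dot z$, the equations of motion are
\[
\epsilon\dot M+M=-g(\theta),\qquad \dot Z=\epsilon r\dot\theta^2+(1-z)|z|^{1+\alpha}.
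\]
The quantity $M+2g(\theta)$ is initially positive. While $\theta>0$, its derivative at a zero would be $g(1/\epsilon-4g'/r^2)>0$, so it stays positive. Hence $\dot\theta\ge-16m\theta^{2m-1}$, and $\theta(t)\ge c_0(1+t)^{-1/(2m-2)}$ for some $c_0>0$.

Suppose that $x_\epsilon(t)\to x^*$. The velocity then tends to zero (see \eqref{eq:velocity} below), so $Z$ eventually increases to $0$. Solving $z+\epsilon\dot z=Z$ gives $z\le Z/2+Ce^{-t/\epsilon}$ for large $t$. Thus
\[
\frac{d}{dt}|Z|\le-\tfrac12\big(|Z|/2-Ce^{-t/\epsilon}\big)_+^{1+\alpha}.
\]
Comparison with a large multiple of $t^{-1/\alpha}$ gives $|Z|=O(t^{-1/\alpha})$, whence $\int_t^\infty\dot\theta^2=O(t^{-1/\alpha})$. The Cauchy--Schwarz inequality on dyadic intervals yields $\theta(t)=O(t^{(1-1/\alpha)/2})$. By the choice of $m$, this contradicts the lower bound on $\theta$.

\section{Preliminary lemmas}\label{sec:lemmas}

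Assumption (A) is in force from here on. When $\epsilon=0$, \eqref{eq:Pe} stands for \eqref{eq:P0}. The \emph{state} of a solution is its position if $\epsilon=0$, and its position and velocity if $\epsilon>0$. In the latter case,
\begin{equation}\label{eq:velocity}
\dot x_\epsilon(t)=e^{-t/\epsilon}\dot x_0-\frac1\epsilon\int_0^te^{-(t-s)/\epsilon}\nabla f(x_\epsilon(s))\,ds .
\end{equation}
In particular, if $x_\epsilon(t)\to x^*$, then $\dot x_\epsilon(t)\to-\nabla f(x^*)$, and this limit must be zero.

We use the following special case of \cite[Theorem 1.3]{DJK}, which holds in any o-minimal structure.

\begin{nonosc}
Let $\mathcal E$ be a definable $C^1$ function on an open set $\Omega\subset\R^N$. Let $\mathcal M$ be a definable locally Lipschitz map from $\Omega$ to the symmetric positive definite matrices. Suppose that a solution to $\mathcal M(X)\dot X=-\nabla\mathcal E(X)$ converges to a point of $\Omega$ as $t\to\infty$. Then, for each definable $A\subset\Omega$, either $X(t)\in A$ for all large $t$ or $X(t)\notin A$ for all large $t$.
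\end{nonosc}

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $H:=\nabla^2f$. A semi-algebraic choice of eigenbases for symmetric matrices provides a locally definable orthogonal matrix $Q(x)$ with $Q^\top HQ=\diag(\mu_i)$. Along a curve, we regard $H$, $Q$, and $\mu_i$ as functions of time.

Let $1<p<2$, $0\le k\le n$, $0<\eta<1$, and $T\ge1$. We call a $C^2$ curve $\bx$ \emph{$(p,k,\eta)$-tame after $T$} if $Q$ and the $\mu_i$ are $C^1$ along it on $[T,\infty)$ and, on that interval,
\begin{gather}
\|\dot{\bx}\|\le\eta t^{-p},\qquad \int_T^\infty\big(t^{-p}+t^p\|\ddot{\bx}\|+\|\dot Q\|\big)dt\le\eta,\label{eq:tame}\\
\mu_i\le p/t-t^{-3/2}\ \text{ for } i\le k,\qquad \mu_i\ge p/t+t^{-3/2}\ \text{ for } i>k.\label{eq:gap}
\end{gather}
This forces $T\ge1/\eta$, and the length of the curve after $T$ is at most $\eta$. Lemma \ref{lem:tame} shows that convergent trajectories are tame in the overdamped regime.

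\begin{lemma}\label{lem:tame}
Let $\epsilon\ge0$, and let $\bx$ be a solution to \eqref{eq:Pe} converging to a point $x^*$ with $4\epsilon H(x^*)\prec I$. There are a rational $p\in(1,2)$ and an integer $k$ such that, for each $\eta\in(0,1)$, the curve $\bx$ is $(p,k,\eta)$-tame after every sufficiently large $T$.
\end{lemma}

\begin{proof}
If $\epsilon=0$, put $\mathcal E:=f$ and $\mathcal M:=I$. If $\epsilon>0$, put
\[
\mathcal E(x,v):=f(x)+2\epsilon\langle\nabla f(x),v\rangle+\frac\epsilon2\|v\|^2,\qquad
\mathcal M(x,v):=\begin{pmatrix}I-2\epsilon H(x)&\epsilon I\\ \epsilon I&2\epsilon^2I\end{pmatrix}.
\]
The equations $\dot x=v$ and $\epsilon\dot v=-v-\nabla f$ give
\[
\mathcal M\begin{pmatrix}\dot x\\ \dot v\end{pmatrix}=-\begin{pmatrix}\nabla f+2\epsilon Hv\\ 2\epsilon\nabla f+\epsilon v\end{pmatrix}=-\nabla\mathcal E .
\]
The Schur complement of the lower right block is $(I-4\epsilon H)/2$, so $\mathcal M$ is positive definite near $(x^*,0)$. Thus the state follows a gradient system for a definable Lipschitz metric in both cases. This remains true if we append the variable $\tau=1/t$ and add $\tau^3/3$ to $\mathcal E$. By the non-oscillation theorem, every definable condition on the state and on $1/t$ is eventually true or eventually false.

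Since the structure is polynomially bounded, $\mathcal E$ satisfies the \L ojasiewicz gradient inequality with an exponent less than one \cite{Kurdyka}. As usual, it follows that $\int_t^\infty\|\dot{\bx}\|=O(t^{-\sigma})$ for some $\sigma\in(0,1)$. Each coordinate of $\ddot{\bx}$ is a definable function of the state, so its sign is eventually constant. Hence $|\dot{\bx}_i|$ is eventually nonincreasing with limit zero, and for large $t$,
\[
\int_t^\infty|\ddot{\bx}_i|=|\dot{\bx}_i(t)|\le\frac2t\int_{t/2}^t|\dot{\bx}_i|=O(t^{-1-\sigma}).
\]
For every $p<1+\sigma$, we conclude that $t^p\dot{\bx}\to0$ and that $t^p\|\ddot{\bx}\|$ is integrable at infinity.

Decompose a ball of integer radius about the origin, containing the curve, into finitely many cells on which $Q$ and the $\mu_i$ are $C^1$ \cite{DM}. The curve eventually stays in one cell. The entries of $\dot Q$ are then definable functions of the state. So the entries of $Q$ are eventually monotone, and $\|\dot Q\|$ is integrable at infinity.

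Finally, for each real $c$, the condition $\mu_i\le c/t$ is eventually true or eventually false. Thus $t\mu_i$ has a limit in $[-\infty,\infty]$. Take a rational $p\in(1,1+\sigma)$ different from these $n$ limits, and let $k$ be the number of limits below $p$. Then \eqref{eq:gap} holds for large $t$.
\end{proof}

Staying in a given cell after $T$ and satisfying \eqref{eq:tame}--\eqref{eq:gap} are Borel conditions on the initial state. For fixed $\eta$, the solutions covered by Lemma \ref{lem:tame} therefore fall into countably many Borel families, each with common parameters $p,k,T$.

Lemma \ref{lem:bvp} solves a two-point boundary value problem and computes its Jacobian. The estimates do not depend on the length of the time interval.

\begin{lemma}\label{lem:bvp}
Let $0\le k\le d\le N$ and write $w=(w^u,w^s)\in\R^k\times\R^{N-k}$. On $[T,S]$, consider
\begin{equation}\label{eq:w}
\dot w=\begin{pmatrix}U(t)&0\\0&V(t)\end{pmatrix}w+F(t,w),\qquad w(T)=(a,\psi(a)),\quad a\in\R^d,
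\end{equation}
where the right-hand side is $C^1$ in $w$ and piecewise continuous in $t$, and $\psi:\R^d\to\R^{N-d}$ is $C^1$. Assume that $U$ is diagonal with nonnegative entries, that $V+V^\top\preceq0$, and that
\[
\int_T^S\Big(\|F(t,0)\|+\sup_w\|\partial_wF(t,w)\|\Big)dt\le\eta,\qquad \|\psi(0)\|+\sup\|D\psi\|\le\eta .
\]
If $\eta$ is small enough, then $a\mapsto b:=(w^u(S),a_{k+1},\dots,a_d)$ is a diffeomorphism of $\R^d$, and
\begin{equation}\label{eq:jac}
\det\frac{\partial a}{\partial b}=(1+O(\eta))\exp\Big(-\int_T^S\tr U\Big),\qquad \sup_{[T,S]}\|w-w^0\|=O(\eta)(1+\|b\|).
\end{equation}
Here $w^0$ is the solution with the same $b$ when $F=0$ and $\psi=0$, and it satisfies $\|w^0\|\le\|b\|$. The threshold for $\eta$ and the implied constants depend only on $N$.
\end{lemma}

\begin{proof}
Let $\mathcal U(t,s)$ and $\mathcal V(t,s)$ be the propagators of $U$ and $V$. Their norms are at most one for $t\le s$ and for $t\ge s$, respectively. The solutions with a prescribed $b$ are the continuous functions satisfying
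\begin{align*}
w^u(t)&=\mathcal U(t,S)(b_1,\dots,b_k)-\int_t^S\mathcal U(t,s)F^u(s,w(s))\,ds,\\
w^s(t)&=\mathcal V(t,T)\big(b_{k+1},\dots,b_d,\psi(w_1(T),\dots,w_d(T))\big)+\int_T^t\mathcal V(t,s)F^s(s,w(s))\,ds.
\end{align*}
In the supremum norm, the right-hand side is $w^0$ plus a $3\eta$-Lipschitz function of $w$ whose value at $0$ has norm at most $3\eta$. The contraction principle shows that $a\mapsto b$ is bijective and gives the second estimate in \eqref{eq:jac}.

The first estimate is trivial if $k=0$. Otherwise, let $\omega:=e_1\wedge\dots\wedge e_k$ and
\[
\Xi(t):=\exp\Big(-\int_T^t\tr U\Big)\,\partial_{a_1}w(t)\wedge\dots\wedge\partial_{a_k}w(t).
\]
The operator $\mathcal A$ induced by $\diag(U,V)$ as a derivation on $k$-vectors satisfies $\mathcal A^\top\omega=(\tr U)\omega$. The largest eigenvalue of its symmetric part is the sum of the $k$ largest eigenvalues of the symmetric part of $\diag(U,V)$, namely $\tr U$. The variational equation therefore gives
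\[
\frac{d}{dt}\|\Xi\|^2\le2k\|\partial_wF\|\,\|\Xi\|^2,\qquad \Big|\frac{d}{dt}\langle\omega,\Xi\rangle\Big|\le k\|\partial_wF\|\,\|\Xi\|.
\]
Since $\Xi(T)=\omega+O(\eta)$, we get $\langle\omega,\Xi(S)\rangle=1+O(\eta)$. It remains to note that $\det(\partial b/\partial a)=\langle\omega,\Xi(S)\rangle\exp\int_T^S\tr U$.
\end{proof}

For $4\epsilon\mu<1$, the slower decay rate of $\epsilon\ddot\zeta+\dot\zeta+\mu\zeta=0$ is
\begin{equation}\label{eq:rate}
\lambda_\epsilon(\mu):=\frac{2\mu}{1+\sqrt{1-4\epsilon\mu}},\qquad\text{and it satisfies}\qquad \lambda_\epsilon(\mu)=\mu+\epsilon\lambda_\epsilon(\mu)^2\ge\mu .
\end{equation}
Lemma \ref{lem:normal} brings the system with one mass into the form \eqref{eq:w} near a tame trajectory with another mass.

\begin{lemma}\label{lem:normal}
Fix a closed ball $B$ and $\bar\epsilon\ge1$. Let $\epsilon,\epsilon'\in[0,\bar\epsilon]$ and $\delta\in(0,1]$ satisfy $|\epsilon-\epsilon'|\le\bar\epsilon\delta$. Let $\bx$ be a solution to $(P_{\epsilon'})$ that lies in $B$ and is $(p,k,\eta)$-tame after $T$. Put $\rho(t):=\delta t^{-p}$ and $\xi:=y-\bx$. If $\eta$ is small enough, there is a change of variables
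\[
w=\rho^{-1}K(t)(\xi,\epsilon\dot\xi)\in\R^{2n}\ \text{ if }\epsilon>0,\qquad w=\rho^{-1}Q^\top\xi\in\R^n\ \text{ if }\epsilon=0,
\]
with $\|K\|+\|K^{-1}\|=O(1)$ and the following properties.
\begin{enumerate}
\item[\textup{(a)}] For $t\ge T$ and $\|\xi\|\le6\rho$, the equation $\epsilon\ddot y+\dot y+\nabla f(y)=0$ coincides with a differential equation as in Lemma \ref{lem:bvp}, with $O(\eta)$ in place of $\eta$ for every $S>T$, and with $U=\diag(p/t-\lambda_\epsilon(\mu_i))_{i\le k}$.
\item[\textup{(b)}] If $\epsilon>0$, then $(Q^\top\xi)_i/\rho=w_i-w_{n+i}+O(\epsilon\|w\|)$ for all $i\le n$. For $i\le k$, the matrix $V$ does not couple $w_{n+i}$ with any other coordinate.
\end{enumerate}
The threshold for $\eta$ and the implied constants depend only on $f$, $B$, and $\bar\epsilon$.
\end{lemma}

\begin{proof}
The equation for $\xi$ is
\[
\epsilon\ddot\xi+\dot\xi+H\xi=(\epsilon'-\epsilon)\ddot{\bx}-\big[\nabla f(\bx+\xi)-\nabla f(\bx)-H\xi\big].
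\]
Multiply the bracket by $\chi(\xi/\rho)$, where $\chi$ is smooth, equals $1$ on the ball of radius $6$, and vanishes outside the ball of radius $7$. Call the resulting right-hand side $g(t,\xi)$. Since $H$ is Lipschitz near $B$, we obtain from \eqref{eq:tame} that
\begin{equation}\label{eq:small}
\sup_\xi\|\partial_\xi g\|=O(\rho),\qquad \int_T^\infty\Big(\rho+\frac{\|g(t,0)\|}{\rho}+\|\dot Q\|+\sum_i|\dot\mu_i|\Big)dt=O(\eta).
\end{equation}
We put into $F$ the terms that come from $g$ and from differentiating $Q$ and the $\mu_i$. For the changes of variables used below, \eqref{eq:small} gives the required bound on $F$. If $\epsilon=0$, what remains is $\dot w_i=(p/t-\mu_i)w_i$, and \eqref{eq:gap} finishes the proof.

Let $\epsilon>0$. Fix $i$ and write $\zeta:=(Q^\top\xi)_i$, $\pi:=\epsilon(Q^\top\dot\xi)_i$, $\mu:=\mu_i$, and $\nu:=p/t=-\dot\rho/\rho$. It remains to study
\[
\dot\zeta=\pi/\epsilon,\qquad\dot\pi=-\pi/\epsilon-\mu\zeta,
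\]
treating $\mu$ as a constant. As $T\ge1/\eta$ is large, we have $4\epsilon\nu\le1$ and $8\epsilon\nu^2\le t^{-3/2}$.

If $i\le k$, then $\mu\le\nu-\epsilon\nu^2$, so $\lambda:=\lambda_\epsilon(\mu)$ is defined and $\lambda\le\nu$. Set
\[
\rho w_i:=\pi+(1-\epsilon\lambda)\zeta,\qquad \rho w_{n+i}:=\pi+\epsilon\lambda\zeta .
\]
This map has bounded coefficients and determinant $1-2\epsilon\lambda\ge1/2$. Using \eqref{eq:rate}, we find $\dot w_i=(\nu-\lambda)w_i$ and $\dot w_{n+i}=(\nu+\lambda-1/\epsilon)w_{n+i}$. The first rate is nonnegative and the second is negative.

If $i>k$, let $c:=\sqrt{1+2\epsilon\mu}\ge1$ and set
\[
\rho w_i:=c\zeta+\pi/c,\qquad \rho w_{n+i}:=\sqrt{2-c^{-2}}\,\pi .
\]
This map and its inverse are bounded, and $\rho^2(w_i^2+w_{n+i}^2)=c^2\zeta^2+2\zeta\pi+2\pi^2$. Since $2\nu\zeta\pi\le2\epsilon\nu^2\zeta^2+\pi^2/(2\epsilon)$ and $2\nu\le1/(2\epsilon)$,
\begin{align*}
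\frac{\rho^2}2\frac{d}{dt}(w_i^2+w_{n+i}^2)&=-\mu\zeta^2-\pi^2/\epsilon+\nu(c^2\zeta^2+2\zeta\pi+2\pi^2)\\
&\le\big(\nu+2\epsilon\nu^2-\mu(1-2\epsilon\nu)\big)\zeta^2\le\big(4\epsilon\nu^2-t^{-3/2}/2\big)\zeta^2\le0,
\end{align*}
where we used \eqref{eq:gap}. This proves (a). Part (b) can be read off the formulas for $w$.
\end{proof}

In the setting of Lemma \ref{lem:normal}, the exponential in \eqref{eq:jac} equals
\begin{equation}\label{eq:J}
J_\epsilon(\bx,S):=\exp\int_T^S\sum_{i\le k}\big(\lambda_\epsilon(\mu_i)-p/t\big)\,dt\ \ge\ J_0(\bx,S).
\end{equation}
The inequality follows from \eqref{eq:rate} and holds for all $S$. It is the reason why both theorems are true.

Lemma \ref{lem:finite} is a $C^1$ form of the classical finite horizon result.

\begin{lemma}\label{lem:finite}
Fix $\dot x_0$ and $T$. As $\epsilon\searrow0$, $(x_\epsilon(t),\epsilon\dot x_\epsilon(t))$ converges to $(x(t),0)$, together with its derivative with respect to $x_0$. The convergence is uniform for $t\in[0,T]$ and for $x_0$ in a compact set.
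\end{lemma}

\begin{proof}
As long as $\|x_\epsilon-x\|\le1$, formula \eqref{eq:velocity} bounds $\dot x_\epsilon$ independently of $\epsilon$. Then $Y:=x_\epsilon+\epsilon\dot x_\epsilon$ satisfies $Y(0)=x_0+O(\epsilon)$ and $\dot Y=-\nabla f(Y)+O(\epsilon)$. Gr\"onwall's inequality gives $x_\epsilon-x=O(\epsilon)$ on all of $[0,T]$.

The matrix $D:=\partial x_\epsilon/\partial x_0$ solves $\epsilon\ddot D+\dot D+H(x_\epsilon)D=0$ with $D(0)=I$ and $\dot D(0)=0$. The analogue of \eqref{eq:velocity} gives $\|\dot D(t)\|\le C\sup_{[0,t]}\|D\|$, so $D$ and $\dot D$ are uniformly bounded on $[0,T]$. Thus $D+\epsilon\dot D$ solves the variational equation of \eqref{eq:P0} up to $O(\epsilon)$, and Gr\"onwall's inequality applies again.
\end{proof}

\section{Proof of Theorem \ref{thm:tv}}\label{sec:tv}

\paragraph{Step 1: compact families of tame trajectories.}
Fix $\kappa\in(0,1)$. Choose a closed ball $B$ that contains the whole gradient trajectory with probability greater than $1-\kappa$, and let $\bar\epsilon:=1$. The constants in $O(\eta)$ below depend only on $f$ and $B$. Choose $\eta\le\kappa$ so small that Lemmas \ref{lem:bvp} and \ref{lem:normal} apply and that each such term is at most $\kappa$.

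The time $T$ map $\Phi_T$ of \eqref{eq:P0} is a $C^1$ diffeomorphism onto an open set, so $\Phi_T(x_0)$ has a density $\varphi$. Let $\bx_q$ be the gradient trajectory with $\bx_q(T)=q$. By Lemma \ref{lem:tame} and inner regularity, there are a time $T$, finitely many disjoint compact sets $G_j\subset\Phi_T(\R^n)$, and numbers $c_j>0$ such that:
\begin{itemize}
\item $\Prob(\Phi_T(x_0)\in\bigcup_jG_j)\ge1-2\kappa$, and $c_j\le\varphi\le(1+\kappa)c_j$ on $G_j$;
\item the curves $\bx_q$ with $q\in G_j$ lie in $B$ and are $(p_j,k_j,\eta)$-tame after $T$;
\item $G_j$ and $Q(G_j)$ have diameter at most $\eta$.
\end{itemize}
For $q,q'\in G_j$ and $t\ge T$, it follows that
\begin{equation}\label{eq:close}
\|\bx_q(t)-\bx_{q'}(t)\|\le3\eta,\qquad\|Q(\bx_q(t))-Q(\bx_{q'}(t))\|\le3\eta .
\end{equation}
Let $G_j^+$ be the closed $3\delta$-neighborhood of $G_j$. Choose $\delta\in(0,\kappa]$ such that
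\begin{equation}\label{eq:delta}
G_j^+\subset\Phi_T(\R^n)\ \text{ for all } j,\qquad\sum_jc_j|G_j^+\setminus G_j|\le\kappa .
\end{equation}

Fix $j$, drop it from $p_j$ and $k_j$, and let $\rho(t):=\delta t^{-p}$. For $u\in G_j^+$, let $y_u$ be the solution to \eqref{eq:Pe} with initial state $(\Phi_T^{-1}(u),\dot x_0)$. For a compact set $G\subset G_j$ and $S>T$, define
\[
R_S(G):=\{u\in G_j^+:\ \|y_u-\bx_q\|\le3\rho\text{ on }[T,S]\text{ for some }q\in G\}.
\]
These sets are compact and decrease as $S$ grows. Let $R(G)$ be their intersection. If $u\in R(G)$, then by compactness a single $q\in G$ works for all $S$, so $y_u(\infty)=\bx_q(\infty)$. Steps 2 and 3 show that, for all small $\epsilon$,
\begin{equation}\label{eq:claim}
|R(G)|\ge(1-\kappa)|G|\qquad\text{for every compact }G\subset G_j .
\end{equation}

\paragraph{Step 2: heavy ball solutions near a gradient trajectory.}
Fix $S>T$ and $q\in G_j$. For a curve $y$, put $\zeta:=\rho^{-1}Q(\bx_q)^\top(y-\bx_q)$ and
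\[
b_q(y):=\big(\zeta_1(S),\dots,\zeta_k(S),\zeta_{k+1}(T),\dots,\zeta_n(T)\big).
\]
Let $v(q):=\omega_n\rho(T)^nJ_0(\bx_q,S)$, where $\omega_n$ is the volume of the unit ball. For $\epsilon$ below a threshold independent of $q$ and $S$, we construct sets $\Gamma(q)\subset G_j^+$ such that the relation $u\in\Gamma(q)$ is Borel and
\begin{gather}
|\Gamma(q)|\ge(1-O(\eta))\,v(q),\label{eq:G1}\\
u\in\Gamma(q)\ \Longrightarrow\ \|y_u-\bx_q\|\le3\rho\text{ on }[T,S]\ \text{ and }\ \|b_q(y_u)\|\le1+O(\eta).\label{eq:G2}
\end{gather}

By Lemma \ref{lem:finite}, $(y_u(T),\epsilon\dot y_u(T))$ equals $(u,0)$ plus an error that tends to zero in $C^1$ on a neighborhood of $G_j^+$. Multiply the error by a fixed cutoff equal to $1$ on $G_j^+$, so that this state is defined for all $u\in\R^n$. Apply Lemma \ref{lem:normal} to $\bx_q$, with $\epsilon'=0$ and $\epsilon\le\delta$. The formulas for $w$ give
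\[
w(T)=\big(\rho(T)^{-1}Q(q)^\top(u-q),\,0\big)+e(u),
\]
where $\|e(q)\|+\sup\|De\|\to0$ as $\epsilon\searrow0$, uniformly in $q$. For small $\epsilon$, we can thus write $w(T)=(a,\psi(a))$ with $\psi$ as in Lemma \ref{lem:bvp} and $d=n$. Moreover, $u\mapsto a$ is a diffeomorphism of $\R^n$ whose Jacobian has absolute value $(1+O(\eta))\rho(T)^{-n}$.

Let $\Gamma(q)$ be the set of $u$ for which the vector $b$ of Lemma \ref{lem:bvp} satisfies $\|b\|\le1$. Then \eqref{eq:G1} follows from \eqref{eq:jac} and \eqref{eq:J}. For $u\in\Gamma(q)$, we have $\|w\|\le2$ on $[T,S]$. Hence $\|u-q\|\le3\delta$, and $\|\xi\|\le(2\sqrt2+O(\epsilon))\rho\le3\rho$ by Lemma \ref{lem:normal}(b). Neither cutoff is active, so $w$ represents $y_u$.

For $i\le k$, the coordinate $w^0_{n+i}$ vanishes identically, so $w_{n+i}(S)=O(\eta)$. Also $w_{n+i}(T)=O(\eta)$ for all $i$. Lemma \ref{lem:normal}(b) now gives $b_q(y_u)=b+O(\eta)$, which proves \eqref{eq:G2}. Finally, a point $u\in G_j^+$ lies in $\Gamma(q)$ exactly when the coordinates of $y_u$ satisfy $\sup_{[T,S]}\|w\|\le2$ and $\|b\|\le1$. This is a Borel condition on $(q,u)$.

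\paragraph{Step 3: double counting.}
Let $G\subset G_j$ be compact and put $\Gamma^*(u):=\{q\in G:u\in\Gamma(q)\}$. If $q,q'\in\Gamma^*(u)$, then $\|\bx_{q'}-\bx_q\|\le6\rho$ on $[T,S]$. Writing $\bx_{q'}-\bx_q=(y_u-\bx_q)-(y_u-\bx_{q'})$ and using \eqref{eq:close}, we get
\[
b_q(\bx_{q'})=b_q(y_u)-b_{q'}(y_u)+O(\eta).
\]
By \eqref{eq:G2}, $b_q(\bx_{q'})$ lies in a ball of radius $1+O(\eta)$ whose center does not depend on $q'$.

Now apply Lemmas \ref{lem:bvp} and \ref{lem:normal} to $\bx_q$ with both masses equal to zero and $d=N=n$. The solution $\bx_{q'}$ has $a=\rho(T)^{-1}Q(q)^\top(q'-q)$ and $b=b_q(\bx_{q'})$. Therefore \eqref{eq:jac} yields
\[
|\Gamma^*(u)|\le(1+O(\eta))\,v(q)\qquad\text{for every }q\in\Gamma^*(u).
\]
Since $\Gamma(q)\subset R_S(G)$ for $q\in G$, Fubini's theorem and \eqref{eq:G1} give
\[
(1-O(\eta))|G|\le\int_G\frac{|\Gamma(q)|}{v(q)}\,dq=\int_{R_S(G)}\int_{\Gamma^*(u)}\frac{dq}{v(q)}\,du\le(1+O(\eta))|R_S(G)|.
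\]
Letting $S\to\infty$ proves \eqref{eq:claim}.

\paragraph{Step 4: conclusion.}
Let $\epsilon$ be so small that \eqref{eq:claim} holds for every $j$. For compact sets $G_j'\subset G_j$, the bounds on $\varphi$ and \eqref{eq:delta} give
\begin{equation}\label{eq:prob}
\begin{split}
\Prob\Big(\Phi_T(x_0)\in\bigcup_j\big(R(G_j')\cap G_j\big)\Big)&\ge(1-\kappa)\sum_jc_j|G_j'|-\kappa\\
&\ge\Prob\Big(\Phi_T(x_0)\in\bigcup_jG_j'\Big)-3\kappa .
\end{split}
\end{equation}
Given a Borel set $E$, let $G_j'$ range over the compact subsets of $\{q\in G_j:\bx_q(\infty)\in E\}$. The event on the left of \eqref{eq:prob} then implies $x_\epsilon(\infty)\in E$. By inner regularity,
\[
\Prob(x_\epsilon(\infty)\in E)\ge\Prob(x(\infty)\in E)-5\kappa .
\]
Since $x(\infty)$ exists almost surely, the same inequality for $\R^n\setminus E$ gives the matching upper bound. The threshold for $\epsilon$ does not depend on $E$, so \eqref{eq:tv} follows.

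Next take $G_j'=G_j$. The event on the left of \eqref{eq:prob} has probability at least $1-5\kappa$. On this event, \eqref{eq:close} gives $\|x_\epsilon(t)-x(t)\|\le3\delta+3\eta\le6\kappa$ for all $t\ge T$. Lemma \ref{lem:finite} covers $t\le T$, and uniform convergence in probability follows.\qed

\section{Proof of Theorem \ref{thm:null}}\label{sec:null}

Put $\bar\epsilon:=\max\{1,2\epsilon\}$. Let $\epsilon_1:=0$ in case (i) and $\epsilon_1:=\epsilon$ in case (ii). In both cases $|W_{\epsilon_1}(E)|>0$, and Lemma \ref{lem:tame} applies to the solutions starting in this set. Choose a closed ball $B$ that contains these solutions for a set of initial states of positive measure. Then choose $\eta$ small in terms of $f$, $B$, and $\bar\epsilon$.

The flow maps sets of positive measure to sets of positive measure. Hence there are $p,k,T$ and a compact set $G$ of states at time $T$, with $|G|>0$, such that the corresponding solutions $\bx_q$ to $(P_{\epsilon_1})$ lie in $B$, are $(p,k,\eta)$-tame after $T$, and converge to points of $E$.

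For $\epsilon_2\in[0,\bar\epsilon]$, $q\in G$, and $r\in\{1,3\}$, let $\mathcal T_{\epsilon_2}(q,S,r)$ be the set of states at time $T$ of the solutions $y$ to $(P_{\epsilon_2})$ on $[T,\infty)$ such that
\[
\big\|\big(y-\bx_q,\ \epsilon_2(\dot y-\dot{\bx}_q)\big)\big\|\le rt^{-p}\qquad\text{on }[T,S].
\]
Apply Lemmas \ref{lem:bvp} and \ref{lem:normal} with $\delta=1$ and $d=N$. Since $K$ and $K^{-1}$ are bounded and $\eta$ is small, this set contains $\{\|b\|\le1/C\}$ and is contained in $\{\|b\|\le C\}$, for a constant $C$. By \eqref{eq:jac},
\begin{equation}\label{eq:tube}
C_1^{-1}J_{\epsilon_2}(\bx_q,S)\le|\mathcal T_{\epsilon_2}(q,S,r)|\le C_1J_{\epsilon_2}(\bx_q,S),
\end{equation}
where $C_1$ may depend on $\epsilon_2$ and $T$, but not on $q$ or $S$.

Let $R_S:=\bigcup_{q\in G}\mathcal T_{\epsilon_2}(q,S,1)$. These sets are compact and decrease as $S$ grows. Since $G$ is compact and the system is autonomous, their intersection lies in $W_{\epsilon_2}(E)$.

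Take a maximal family of points $q_l\in G$ such that $\sup_{[T,S]}t^p\|\bx_{q_l}-\bx_{q_{l'}}\|>2$ for $l\ne l'$. It is finite by compactness. The sets $\mathcal T_{\epsilon_2}(q_l,S,1)$ are disjoint. The sets $\mathcal T_{\epsilon_1}(q_l,S,3)$ cover $G$, by maximality and because $\epsilon_1\|\dot{\bx}_q-\dot{\bx}_{q_l}\|\le2\bar\epsilon\eta t^{-p}\le t^{-p}$. Applying \eqref{eq:tube} to both masses and summing over $l$, we obtain
\begin{equation}\label{eq:transfer}
|R_S|\ge c\,|G|\,\inf_{q\in G}\frac{J_{\epsilon_2}(\bx_q,S)}{J_{\epsilon_1}(\bx_q,S)},
\end{equation}
with $c>0$ independent of $S$. The same argument applies to any compact subset of $G$.

\medskip
\textit{Proof of} (i). Take $\epsilon_2=\epsilon$. By \eqref{eq:J}, the infimum in \eqref{eq:transfer} is at least $1$. Letting $S\to\infty$ gives $|W_\epsilon(E)|\ge c|G|>0$.

\medskip
\textit{Proof of} (ii). Put
\[
I_S(q):=\int_T^S\sum_{i\le k}\lambda_\epsilon\big(\mu_i(\bx_q(t))\big)^2dt .
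\]
By \eqref{eq:rate}, $J_0/J_\epsilon=e^{-\epsilon I_S}$, so we need $I_S$ to stay bounded as $S\to\infty$. We obtain this by comparing with the larger mass $2\epsilon$. Identity \eqref{eq:rate} gives
\[
(\lambda_{2\epsilon}-\lambda_\epsilon)\big(1-2\epsilon(\lambda_{2\epsilon}+\lambda_\epsilon)\big)=\epsilon\lambda_\epsilon^2 .
\]
At $\mu_i$ with $i\le k$, both rates lie in $[\mu_i,p/t]$, so the second factor is positive and bounded. Thus $J_{2\epsilon}/J_\epsilon\ge e^{c'I_S}$ for some $c'>0$.

Suppose that $I_\infty=\infty$ on a subset of $G$ of positive measure. By Egorov's theorem, $I_S\to\infty$ uniformly on a compact subset of positive measure. Applying \eqref{eq:transfer} to that subset with $\epsilon_2=2\epsilon$ gives $|R_S|\to\infty$. This is impossible for a decreasing family of compact sets.

Hence $I_\infty$ is finite almost everywhere on $G$. Replace $G$ by a compact subset of positive measure on which $I_\infty\le M$ for some $M$. Then \eqref{eq:transfer} with $\epsilon_2=0$ gives $|W_0(E)|\ge c\,e^{-\epsilon M}|G|>0$.\qed

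\section{An application to the momentum method}\label{sec:application}

The proof of Theorem \ref{thm:tv} uses the perturbed dynamics only through Lemma \ref{lem:finite} and Step 2. It therefore carries over to the iteration
\begin{equation}\label{eq:momentum}
y_{l+1}=y_l+\beta(y_l-y_{l-1})-(1-\beta)h\nabla f(y_l),\qquad y_{-1}=y_0=x_0,
\end{equation}
which is gradient descent when $\beta=0$.

\begin{corollary}\label{cor:momentum}
Let $f$ and $x_0$ be as in Theorem \ref{thm:tv}, with $\gamma=1$, and fix $\beta\in[0,1)$. As $h\searrow0$, the iterates \eqref{eq:momentum} satisfy
\[
\sup_{E\subset\R^n\ \mathrm{Borel}}\Big|\Prob\Big(\lim_{l\to\infty}y_l\text{ exists and lies in }E\Big)-\Prob(x(\infty)\in E)\Big|\to0,
\]
and $\sup_{l\ge0}\|y_l-x(lh)\|\to0$ in probability.
\end{corollary}

\begin{proof}
Constants may now depend on $\beta$. With $Y_l:=y_l+\beta(y_l-y_{l-1})/(1-\beta)$, we have
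\[
y_{l+1}-y_l=-(1-\beta)h\sum_{m=0}^l\beta^{l-m}\nabla f(y_m),\qquad Y_{l+1}=Y_l-h\nabla f(y_l).
\]
Arguing as in Lemma \ref{lem:finite}, with the discrete Gr\"onwall inequality, we get $y_l=x(lh)+O(h)$ on bounded time intervals, locally in $C^1$ with respect to $x_0$.

Carry out Step 1. Renumber the iterates so that the one with index $\lceil T/h\rceil$ has index $0$, and put $t_l:=T+lh$. Let $y_u$ interpolate linearly, at the times $t_l$, the iterates started from $\Phi_T^{-1}(u)$. It suffices to repeat Step 2 for $S$ among the $t_l$, since Steps 3 and 4 then apply unchanged.

Put $\bx_l:=\bx_q(t_l)$ for $l\ge0$, $\bx_{-1}:=q-h\dot{\bx}_q(T)$, and $\xi_l:=y_l-\bx_l$. After the cutoff of Lemma \ref{lem:normal},
\[
\xi_{l+1}=\big((1+\beta)I-(1-\beta)hH(\bx_l)\big)\xi_l-\beta\xi_{l-1}+g_l(\xi_l),
\]
where
\[
\sup\|Dg_l\|=O(h\rho(t_l)),\qquad\|g_l(0)\|=O\Big(h\int_{\max\{T,t_{l-1}\}}^{t_{l+1}}\|\ddot{\bx}_q\|\Big).
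\]
For bounded $\mu$ and small $h$, let $\lambda=\lambda(\mu)$ be the solution near $\mu$ of
\[
e^{-h\lambda}+\beta e^{h\lambda}=1+\beta-(1-\beta)h\mu .
\]
It increases with $\mu$ and equals $\mu+O(h\mu^2)$. The inequality $e^s\ge1+s$ gives $\lambda\ge\mu$, which replaces \eqref{eq:rate}.

Let $\zeta$ and $\zeta^-$ be the $i$th coordinates of $Q(\bx_l)^\top\xi_l$ and $Q(\bx_l)^\top\xi_{l-1}$, and let $\lambda:=\lambda(\mu_i(t_l))$. Set
\[
w_i:=\frac{\zeta-\beta e^{h\lambda}\zeta^-}{(1-\beta)\rho(t_l)},\qquad w_{n+i}:=\frac{\beta(\zeta-e^{-h\lambda}\zeta^-)}{(1-\beta)\rho(t_l)},
\]
omitting the coordinates $w_{n+i}$ if $\beta=0$. Then $\zeta/\rho(t_l)=w_i-w_{n+i}+O(h\|w\|)$, and $w$ at $l=0$ has the form required in Step 2. One iteration reads $w\mapsto M_l(w+F_l(w))$, where $M_l$ is diagonal with entries
\[
e^{-h\lambda}\frac{\rho(t_l)}{\rho(t_{l+1})}\ \text{ for }w_i,\qquad\beta e^{h\lambda}\frac{\rho(t_l)}{\rho(t_{l+1})}\ \text{ for }w_{n+i}.
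\]
The map $F_l$ collects $g_l$ and the increments of $Q$ and the $\mu_i$. By \eqref{eq:tame}, we have $\sum_l(\|F_l(0)\|+\sup\|DF_l\|)=O(\eta)$ for $h\le\delta$. Since $\log(\rho(t_l)/\rho(t_{l+1}))=hp/t_l+O(h^2/t_l^2)$, condition \eqref{eq:gap} shows that, for small $h$, the first $k$ entries of $M_l$ are at least $1$ and the others lie in $(0,1]$.

This iteration is the time two map of a differential equation. One first follows the field $F_l\circ(I+sF_l)^{-1}$ for $0\le s\le1$, and then the linear field $\log M_l$ for one unit of time. Lemma \ref{lem:bvp} applies to the concatenation of these equations. The exponential in \eqref{eq:jac} becomes
\[
\Big(\frac{\rho(S)}{\rho(T)}\Big)^k\exp\Big(h\sum_{T\le t_l<S}\ \sum_{i\le k}\lambda(\mu_i(t_l))\Big)\ge(1-O(\eta))\,J_0(\bx_q,S),
\]
because $\lambda(\mu)\ge\mu$ and each $\mu_i$ has total variation $O(\eta)$. Defining $\Gamma(q)$ as before gives \eqref{eq:G1}, and gives \eqref{eq:G2} at the times $t_l$ with $2\sqrt2+O(h)$ in place of $3$. On $[t_l,t_{l+1}]$, the curve $\bx_q$ moves by at most $h\eta\rho(t_l)/\delta$. Hence \eqref{eq:G2} holds on all of $[T,S]$ when $h$ is small.
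\end{proof}

\begin{thebibliography}{99}

\bibitem{AGR} H.~Attouch, X.~Goudou, and P.~Redont. The heavy ball with friction method, I. The continuous dynamical system. \emph{Communications in Contemporary Mathematics}, 2(1):1--34, 2000.

\bibitem{BBJ} P.~B\'egout, J.~Bolte, and M.~A. Jendoubi. On damped second-order gradient systems. \emph{Journal of Differential Equations}, 259(7):3115--3143, 2015.

\bibitem{BR} R.~Bowen and D.~Ruelle. The ergodic theory of Axiom A flows. \emph{Inventiones Mathematicae}, 29:181--202, 1975.

\bibitem{BM} R.~K. Brayton and J.~K. Moser. A theory of nonlinear networks I. \emph{Quarterly of Applied Mathematics}, 22:1--33, 1964.

\bibitem{CL} E.~A. Coddington and N.~Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem{Ding} Y.~Ding. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513, 2026.

\bibitem{DJK} T.~Do, A.~Jentzen, and B.~Kuckuck. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902, 2026.

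\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84(2):497--540, 1996.

\bibitem{EC} O.~Elkabetz and N.~Cohen. Continuous vs.\ discrete optimization of deep neural networks. arXiv:2107.06608, 2021.

\bibitem{Fenichel} N.~Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{Journal of Differential Equations}, 31(1):53--98, 1979.

\bibitem{Hop} F.~C. Hoppensteadt. Singular perturbations on the infinite interval. \emph{Transactions of the American Mathematical Society}, 123(2):521--535, 1966.

\bibitem{JL} C.~Josz and X.~Li. Singular perturbation in heavy ball dynamics. arXiv:2407.15044, 2024.

\bibitem{KS} N.~B. Kovachki and A.~M. Stuart. Continuous time analysis of momentum methods. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{Kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Annales de l'Institut Fourier}, 48(3):769--783, 1998.

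\bibitem{LSJR} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{Conference on Learning Theory}, 2016.

\bibitem{OW} M.~O'Neill and S.~J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. \emph{Mathematical Programming}, 176:403--427, 2019.

\bibitem{OL} A.~Orvieto and A.~Lucchi. Shadowing properties of optimization algorithms. arXiv:1911.05206, 2019.

\bibitem{PPF} H.~Papazov, S.~Pesme, and N.~Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. In \emph{International Conference on Artificial Intelligence and Statistics}, 2024.

\end{thebibliography}
\end{document}
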